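\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{A reflection principle for convex M-estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\hat m_n$ be a convex M-estimator of a real parameter $m$. We compare the tail probabilities of $\sup_{k\ge n}(\hat m_k-m)$ with tail probabilities at the single sample size $n$. They are at most twice those obtained after the worst exchange of one observation, and at least twice those obtained after the best exchange of two. This holds for every $n$ and every level, without symmetry or smoothness, and the factor $2$ is optimal. The upper bound extends to all quasi-convex functionals of the empirical measure. The proof rests on a combinatorial theorem: given real numbers with sum zero, at least half of their $n$-subsets are within one exchange of a subset with non-negative sum.
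\end{abstract}

\section{Introduction}

Means, quantiles and many robust location parameters minimize an expected convex loss. To fix the setting, let $X_1,X_2,\ldots$ be i.i.d.\ with distribution $Q$ on a measurable space $\mathcal X$. Let $h:\mathcal X\times\R\to\R$ be measurable in the first and convex in the second argument, and assume that the one-sided derivatives $D^\pm h(\cdot,t)$ with respect to $t$ are $Q$-integrable for all $t$. We call $D^+h$ the \emph{score}. The criterion function
$$
M(t):=\int \big(h(z,t)-h(z,0)\big)\,Q(dz)
$$
is finite and convex with $D^+M(t)=\EE[D^+h(X_1,t)]$, see \cite[Section 3]{Ferger}. The parameter $m$ is a minimizer of $M$. For a probability measure $P$ with finite support put
$$
\hat m(P):=\inf\Big\{t\in\R:\int D^+h(z,t)\,P(dz)\ge 0\Big\}\in[-\infty,\infty].
$$
This is the smallest minimizer of $\int h(z,\cdot)\,P(dz)$ whenever there is one. The score is non-decreasing and right-continuous in $t$, whence
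\begin{equation}\label{basic}
\hat m(P)>t\quad\Longleftrightarrow\quad\int D^+h(z,t)\,P(dz)<0 .
\end{equation}
For finite $I\subset\N$ let $Q_I:=|I|^{-1}\sum_{i\in I}\delta_{X_i}$ and $\hat m_I:=\hat m(Q_I)$. For $I=[n]:=\{1,\ldots,n\}$ we write $Q_n$ and $\hat m_n$. The latter is the \emph{convex M-estimator} studied by Haberman (1989) \cite{Haberman} and Niemiro (1992) \cite{Niemiro}.

Ferger (2023) \cite{Ferger} shows that the exponential bounds of Hoeffding, Serfling and Niemiro for $|\hat m_n-m|$ remain true for $\sup_{k\ge n}|\hat m_k-m|$. So in these bounds the supremum costs nothing. But the bounds themselves are not tight, and the cost might be hidden in their slack. This suggests a question about the probabilities themselves:
\begin{center}
\emph{How does $\PP(\sup_{k\ge n}(\hat m_k-m)>x)$ compare with $\PP(\hat m_n-m>x)$?}
\end{center}

For the averages $W(t)/t$ of a Brownian motion the ratio equals $2$, by time inversion and reflection. For M-estimators it can be arbitrarily large, and also arbitrarily close to $1$, even for quantiles (Remark \ref{opt}). We show that the whole discrepancy is accounted for by one or two observations. Once these may be exchanged, the factor $2$ holds in both directions, with no error term.

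The sharp comparisons known to us are asymptotic. Robbins, Siegmund and Wendel (1968) \cite{RSW} find the limit law of the last exit time for sample means, and Hjort and Fenstad (1992) \cite{HF} do so for regular estimators. Siegmund (1975) \cite{Siegmund} and Fill (1983) \cite{Fill} obtain asymptotics of the supremal probabilities for means in the range of large and moderate deviations. Finite-sample results mostly come from martingale inequalities. Besides \cite{Ferger} we mention Howard et al.\ (2020) \cite{Howard} and in particular Manole and Ramdas (2023) \cite{MR}, who treat all convex functionals of $Q_n$. These results bound the supremal probability by an expectation rather than by a probability, and only from above. Distribution-free comparisons of probabilities exist for maxima of i.i.d.\ sums, see Montgomery-Smith (1993) \cite{MS}, but they divide the level by a constant.

Our argument follows the scheme of L\'evy's inequality with conditional medians \cite{Loeve}, run backwards in time. Conditionally on $Q_k$, the first $n$ observations are a sample without replacement. We therefore need to know how often the mean of such a sample reaches the mean of the population. The proportion of these samples can be as small as $n/k$. That this is the worst case for $k\ge4n$ is the Manickam--Mikl\'os--Singhi conjecture; a recent proof by Fan and Chen (2026) \cite{FC} uses single exchanges to estimate moments. We show that allowing one exchange raises the proportion to $1/2$, for all $n$ and $k$. For populations with two values this amounts to the known fact that the median of a hypergeometric law is within one of its mean, see Jogdeo and Samuels (1968) \cite{JS} and Siegel (2001) \cite{Siegel}.

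Section 2 contains the reflection inequalities, and Section 3 the combinatorial theorem behind them. In Section 4 we specialize to quantiles and discuss optimality. Section 5 draws conclusions on quick convergence, relative errors and empirical processes, and shows what goes wrong for two parameters. Section 6 deals with unbounded scores.

\section{Reflection bounds for the tails}

Fix $n\in\N$ and let
$$
\cN_j:=\{I\subset\N:\ |I|=n,\ |I\setminus[n]|\le j\}.
$$
These index sets describe the samples that arise from $X_1,\ldots,X_n$ when at most $j$ observations are exchanged for later ones. Put
$$
\hat m_n^{+}:=\sup_{I\in\cN_1}\hat m_I,\quad
\hat m_n^{-}:=\inf_{I\in\cN_1}\hat m_I,\quad
\hat m_n^{++}:=\sup_{I\in\cN_2}\hat m_I,\quad
\hat m_n^{--}:=\inf_{I\in\cN_2}\hat m_I,
$$
and $R_n:=\sup_{I\in\cN_1}|\hat m_I-m|$. All of these are measurable by (\ref{basic}). The inequalities below hold a fortiori if the new observations may be arbitrary points of $\mathcal X$. In that form the bounds involve only $X_1,\ldots,X_n$.

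\begin{theorem}\label{main}
Let $m$ be the unique minimizer of $M$. Then for all $n\in\N$ and $x>0$:
\begin{align}
2\,\PP(\hat m_n^{--}-m>x)&\le\PP\big(\sup_{k\ge n}(\hat m_k-m)>x\big)\le2\,\PP(\hat m_n^{+}-m>x),\label{i1}\\
2\,\PP(\hat m_n^{++}-m<-x)&\le\PP\big(\inf_{k\ge n}(\hat m_k-m)<-x\big)\le2\,\PP(\hat m_n^{-}-m<-x),\label{i2}\\
&\phantom{{}\le{}}\PP\big(\sup_{k\ge n}|\hat m_k-m|>x\big)\le2\,\PP(R_n>x).\label{i3}
\end{align}
The upper bounds hold for every real number $m$ and need no integrability.
\end{theorem}

The main ingredient is the following result, which is proved in Section 3. Call two $n$-sets $I$ and $J$ \emph{neighbours} if $|J\setminus I|\le1$. In particular, each set is its own neighbour.

\begin{theorem}\label{comb}
Let $1\le n\le k$ and let $y_1,\ldots,y_k$ be real numbers with sum zero. Then at least half of the $n$-subsets of $[k]$ have a neighbour $J\subseteq[k]$ with $\sum_{i\in J}y_i\ge0$.
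\end{theorem}

We use it together with an averaging principle. Consider a property of $n$-subsets of $[k]$ that depends on $X_1,\ldots,X_k$ and is compatible with relabelling these observations. Taking the mean over all $k!$ permutations gives:
\begin{itemize}
\item[(A)] Let the event $B$ be invariant under permutations of $X_1,\ldots,X_k$. If on $B$ at least half of the $n$-subsets have the property, then
$$\PP(B\cap\{[n]\text{ has the property}\})\ge\tfrac12\PP(B).$$
\end{itemize}

The upper bounds are special cases of a general inequality. A functional $\Psi$ on the finitely supported probability measures, with values in $[-\infty,\infty]$, is \emph{quasi-convex} if all sets $\{\Psi\le x\}$, $x\in\R$, are convex. We always assume that $\Psi(Q_k)$ is a measurable function of the observations.

\begin{theorem}\label{qc}
If $\Psi$ is quasi-convex, then for all $n\in\N$ and $x\in\R$
$$
\PP\big(\sup_{k\ge n}\Psi(Q_k)>x\big)\le2\,\PP\big(\sup_{I\in\cN_1}\Psi(Q_I)>x\big).
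$$
Here it suffices that the sequence $(X_i)$ is exchangeable.
\end{theorem}

\begin{proof}
Let $A$ be the event on the right-hand side. For $n\le k\le N$ put
$$
B_k:=\{\Psi(Q_k)>x,\ \Psi(Q_l)\le x\text{ for }k<l\le N\}.
$$
This event is invariant under permutations of $X_1,\ldots,X_k$. Fix an outcome in $B_k$, and let $\mathcal D$ be the family of all $n$-sets $J\subseteq[k]$ with $\Psi(Q_J)\le x$.

The vector $k^{-1}1_{[k]}\in\R^k$ is not in the convex hull of the vectors $n^{-1}1_J$, $J\in\mathcal D$. Otherwise $Q_k$ would be a convex combination of these $Q_J$, and $\Psi(Q_k)\le x$ would follow. The hull is compact, so there is some $y\in\R^k$ with
$$
\frac1n\sum_{i\in J}y_i<\frac1k\sum_{i=1}^ky_i\qquad\forall\;J\in\mathcal D .
$$
After subtracting a constant from all $y_i$, the right-hand side is zero. By Theorem \ref{comb} at least half of the $n$-subsets of $[k]$ have a neighbour $J\subseteq[k]$ outside $\mathcal D$, that is, with $\Psi(Q_J)>x$. This property does not refer to the choice of $y$, and (A) yields $\PP(B_k)\le2\PP(B_k\cap A)$. The $B_k$ are disjoint with union $\{\max_{n\le k\le N}\Psi(Q_k)>x\}$. Sum over $k$ and let $N\to\infty$.
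\end{proof}

For the lower bounds we use that a random walk is close to zero when it leaves the positive half-line for the last time. Given real random variables $\xi_i$, write $S_I:=\sum_{i\in I}\xi_i$ and $S_k:=S_{[k]}$.

\begin{proposition}\label{low}
Let $\xi_1,\xi_2,\ldots$ be i.i.d.\ with negative mean, and let $H$ be $(0,\infty)$ or $[0,\infty)$. Then
$$
2\,\PP(S_I\in H\text{ for all }I\in\cN_2)\le\PP(S_k\in H\text{ for some }k\ge n).
$$
\end{proposition}

\begin{proof}
Let $D$ be the event on the left-hand side. It is contained in the event on the right-hand side. By the strong law of large numbers the latter is, up to a null set, the disjoint union of
$$
B_k:=\{S_k\in H,\ S_l\notin H\text{ for all }l>k\},\qquad k\ge n .
$$
So it is enough to show that $\PP(B_k\cap D)\le\frac12\PP(B_k)$.

Apply Theorem \ref{comb} to $y_i=S_k/k-\xi_i$. By (A), on a part of $B_k$ with probability at least $\frac12\PP(B_k)$ there is a set $J\in\cN_1$, $J\subseteq[k]$, with
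\begin{equation}\label{small}
S_J\le\frac nk S_k\le S_k .
\end{equation}
We claim that $D$ fails on this part. This is clear if $S_J\notin H$. Otherwise $\xi_i\ge0$ for some $i\in J$. Then $I:=(J\setminus\{i\})\cup\{k+1\}$ belongs to $\cN_2$ and satisfies $S_I\le S_k+\xi_{k+1}=S_{k+1}$. Since $S_{k+1}\notin H$, also $S_I\notin H$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By (\ref{basic}) the sets $\{P:\hat m(P)\le t\}$ and $\{P:\hat m(P)>t\}$ are convex, and hence so is $\{\hat m\ge t\}=\bigcap_{s<t}\{\hat m>s\}$. Thus $\hat m-m$, $m-\hat m$ and $|\hat m-m|$ are quasi-convex. Theorem \ref{qc} gives the three upper bounds.

Uniqueness of $m$ implies $D^+M(t)>0$ for $t>m$ and $D^+M(t)<0$ for $t<m$. The lower bound in (\ref{i1}) follows from (\ref{basic}) and Proposition \ref{low} with $\xi_i=-D^+h(X_i,m+x)$ and $H=(0,\infty)$. For (\ref{i2}) take $t<m-x$, $\xi_i=D^+h(X_i,t)$ and $H=[0,\infty)$. We obtain
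$$
2\,\PP(\hat m_n^{++}\le t)\le\PP(\hat m_k\le t\text{ for some }k\ge n)\le\PP\big(\inf_{k\ge n}\hat m_k<m-x\big),
$$
and it remains to let $t\uparrow m-x$.
\end{proof}

Let us compare Theorem \ref{qc} with the martingale method of \cite{Ferger,MR}. For convex $\Psi$ that method gives the bound $\EE[\phi(\Psi(Q_n))]/\phi(x)$, where $\phi\ge0$ is convex and increasing. For a standard normal variable and large $x$, this exceeds the tail probability by a factor of order $x$ for the best exponential $\phi$, and by a factor tending to $e$ for the best $\phi$ of all. So it does not reach the factor $2$ even in the Gaussian limit.

\section{Subset sums after one exchange}

In this section we prove Theorem \ref{comb}. We embed the uniform law on the $n$-subsets into a family of laws indexed by $\gamma\in\R$, by selecting the $n$ smallest of $k$ independent random times. This is order sampling in the sense of Ros\'en \cite{Rosen}. As in the Margulis--Russo formula \cite{Russo}, the derivative of a probability with respect to $\gamma$ is a sum over boundary edges. We choose the times so that the contributions of each edge at $\gamma$ and at $-\gamma$ can be compared.

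For $c\in\R$ let
$$
p(c,u):=\frac{\int_0^ue^{-cv}\,dv}{\int_0^1e^{-cv}\,dv},\qquad 0\le u\le1 .
$$
This function is smooth in $(c,u)$, and it is a distribution function in $u$. Put $q:=1-p$ and $g:=\partial_up$. When $u$ is fixed we omit it, and a prime denotes the derivative in $c$. As usual $c^+=\max\{c,0\}$ and $c^-=\max\{-c,0\}$.

\begin{lemma}\label{calc}
For fixed $u\in(0,1)$ and all $c\in\R$:
\begin{gather}
p(c)=e^{(1-u)c}p(-c),\qquad q(c)=e^{-uc}q(-c),\qquad g(c)=e^{(1-2u)c}g(-c),\label{l1}\\
c\,p'(c)=g(c)\,\big(u-p(-c)\big),\label{l2}\\
0\le p'(-c)\le e^{uc^++(1-u)c^-}p'(c).\label{l3}
\end{gather}
\end{lemma}

\begin{proof}
By continuity we may assume $c\ne0$. The identities (\ref{l1}) are read off from
$$
p(c)=e^{(1-u)c/2}\,\frac{\sinh(uc/2)}{\sinh(c/2)},\qquad
q(c)=e^{-uc/2}\,\frac{\sinh((1-u)c/2)}{\sinh(c/2)}
$$
and $g(c)=c\,e^{(1-2u)c/2}/(2\sinh(c/2))$. Differentiating $p(c)=(1-e^{-cu})/(1-e^{-c})$ gives
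$$
p'(c)=\frac{e^{-cu}}{1-e^{-c}}\Big(u-\frac{e^{cu}-1}{e^c-1}\Big),
$$
which is (\ref{l2}). The function $p(-c,\cdot)$ is convex for $c>0$ and concave for $c<0$. So $u-p(-c)$ has the sign of $c$, and $p'\ge0$.

Now let $c>0$. Since $z\coth z$ increases on $(0,\infty)$, the two quotients of hyperbolic sines above decrease in $c$. Consequently
$$
p'(c)\le\tfrac12(1-u)\,p(c)\qquad\text{and}\qquad p'(c)=-q'(c)\ge\tfrac12u\,q(c).
$$
Differentiating the first two identities in (\ref{l1}) we find
\begin{align*}
e^{(1-u)c}p'(-c)&=(1-u)p(c)-p'(c)\ge p'(c),\\
e^{-uc}p'(-c)&=u\,q(c)-p'(c)\le p'(c).
\end{align*}
These are the upper bounds in (\ref{l3}) at the points $-c$ and $c$, respectively.
\end{proof}

\begin{proof}[Proof of Theorem \ref{comb}]
The case $n=k$ is trivial, so let $n<k$. Write $s(I):=\sum_{i\in I}y_i$ and $R+i:=R\cup\{i\}$. Call an $n$-subset of $[k]$ \emph{good} if it has a neighbour $J\subseteq[k]$ with $s(J)\ge0$, and \emph{bad} otherwise. Badness is defined by finitely many strict inequalities, so bad sets stay bad under small perturbations of $y$ that preserve the sum. We may therefore assume that the $y_i$ are distinct and non-zero.

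\medskip\noindent\emph{Step 1: Boundary edges.}
A \emph{boundary edge} is a triple $(R,i,j)$ with $|R|=n-1$ and $i,j\notin R$ such that $R+i$ is bad and $R+j$ is good. We claim that every boundary edge satisfies
\begin{equation}\label{edge}
y_i<y_j\qquad\text{and}\qquad s(R)+y_i^++y_j^+<0 .
\end{equation}
Let $J$ be a neighbour of $R+j$ with $s(J)\ge0$. It is not a neighbour of $R+i$, which forces $j\in J$ and $i\notin J$. Then $(J\setminus\{j\})+i$ is a neighbour of $R+i$. Hence $s(J)-y_j+y_i<0$, and so $y_i<y_j$.

Next, $s(R+i)<0$ and the total sum is zero. So $R+i$ contains an index with negative weight, and its complement contains an index with positive weight. The complement also contains $j$. Thus there are $i'\in R+i$ with $y_{i'}\le\min\{y_i,0\}$ and $j'\notin R+i$ with $y_{j'}\ge y_j^+$. As $R+i$ is bad,
$$
0>s(R)+y_i-y_{i'}+y_{j'}\ge s(R)+y_i^++y_j^+ .
$$

\medskip\noindent\emph{Step 2: A family of sampling schemes.}
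For $\gamma\in\R$ let $U_1,\ldots,U_k$ be independent, where $U_l$ has the distribution function $p_l:=p(\gamma y_l,\cdot)$. Let $I_\gamma$ be the set of indices of the $n$ smallest $U_l$, and put
$$
G(\gamma):=\PP(I_\gamma\text{ is good}).
$$
The set $I_0$ is uniformly distributed, so we have to show that $G(0)\ge1/2$.

As $\gamma\to\infty$, the variable $U_l$ tends in probability to $0$ if $y_l>0$ and to $1$ if $y_l<0$. So with probability tending to one, either $I_\gamma$ carries only positive weights or its complement carries only negative weights. In both cases $s(I_\gamma)>0$. Therefore
\begin{equation}\label{infty}
\lim_{\gamma\to\infty}G(\gamma)=1 .
\end{equation}

\medskip\noindent\emph{Step 3: The derivative of $G$.}
Fix an $n$-set $I$ and put $A:=\prod_{l\in I}p_l$ and $B:=\prod_{l\notin I}(1-p_l)$. Then
$$
\PP(I_\gamma=I)=\PP\big(\max_{l\in I}U_l<\min_{l\notin I}U_l\big)=\int_0^1B\,\partial_uA\,du .
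$$
We differentiate and integrate by parts, noting that $\partial_\gamma A$ vanishes at $u=0$ and $u=1$:
\begin{align*}
\frac{d}{d\gamma}\PP(I_\gamma=I)&=\int_0^1(\partial_\gamma B\,\partial_uA-\partial_uB\,\partial_\gamma A)\,du\\
&=\sum_{j\in I}\sum_{i\notin I}\int_0^1W_{ij}(\gamma,u)\,\Pi_{I\setminus\{j\},i,j}(\gamma,u)\,du ,
\end{align*}
where
$$
W_{ij}:=\partial_\gamma p_j\,\partial_up_i-\partial_\gamma p_i\,\partial_up_j,\qquad
\Pi_{R,i,j}:=\prod_{l\in R}p_l\prod_{l\notin R\cup\{i,j\}}(1-p_l).
$$
Now sum over all good $I$. Since $W_{ij}=-W_{ji}$ and $\Pi_{R,i,j}=\Pi_{R,j,i}$, the terms for which both $R+i$ and $R+j$ are good cancel in pairs. We are left with
\begin{equation}\label{russo}
G'(\gamma)=\sum_{\text{boundary edges }(R,i,j)}\ \int_0^1W_{ij}(\gamma,u)\,\Pi_{R,i,j}(\gamma,u)\,du .
\end{equation}

\medskip\noindent\emph{Step 4: Comparison of $\gamma$ and $-\gamma$.}
Fix $\gamma>0$, $u\in(0,1)$ and a boundary edge $(R,i,j)$. Put $c_l:=\gamma y_l$, so that $c_i<c_j$ by (\ref{edge}). The weights outside $R\cup\{i,j\}$ add up to $-s(R)-y_i-y_j$. Hence (\ref{l1}) gives
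\begin{equation}\label{Pi}
\Pi_{R,i,j}(\gamma,u)=e^{\gamma s(R)+u(c_i+c_j)}\,\Pi_{R,i,j}(-\gamma,u).
\end{equation}
By (\ref{l2}) we have $\partial_\gamma p_l=\gamma^{-1}g(c_l)(u-p(-c_l))$, and likewise at $-\gamma$. Therefore
\begin{align*}
W_{ij}(\gamma,u)&=\frac{g(c_i)g(c_j)}{\gamma}\big(p(-c_i)-p(-c_j)\big)=\frac{g(c_i)g(c_j)}{\gamma}\int_{c_i}^{c_j}p'(-c)\,dc,\\
W_{ij}(-\gamma,u)&=\frac{g(-c_i)g(-c_j)}{\gamma}\big(p(c_j)-p(c_i)\big)=\frac{g(-c_i)g(-c_j)}{\gamma}\int_{c_i}^{c_j}p'(c)\,dc .
\end{align*}
Both expressions are non-negative. On $[c_i,c_j]$ we have $c^+\le c_j^+$ and $c^-\le c_i^-$. So (\ref{l1}) and (\ref{l3}) yield
\begin{equation}\label{W}
W_{ij}(\gamma,u)\le e^{(1-2u)(c_i+c_j)+uc_j^++(1-u)c_i^-}\,W_{ij}(-\gamma,u).
\end{equation}
The exponents in (\ref{Pi}) and (\ref{W}) add up to
$$
\gamma s(R)+(1-u)c_i^++(1-u)c_j+uc_j^+\le\gamma\big(s(R)+y_i^++y_j^+\big),
$$
which is negative by (\ref{edge}). Thus (\ref{russo}) shows that $G'(\gamma)\le G'(-\gamma)$ for all $\gamma>0$. Integration leads to
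$$
G(\gamma)-G(0)\le G(0)-G(-\gamma)\le G(0).
$$
Together with (\ref{infty}) this gives $1\le2G(0)$.
\end{proof}

\section{Quantile estimators}

Let $\alpha\in(0,1)$ and $h(z,t)=(t-z)(1_{\{z\le t\}}-\alpha)$. Assume that the distribution function $F$ of $Q$ has a unique $\alpha$-quantile $m$. With $j:=\lceil n\alpha\rceil$, the estimator is the order statistic $F_n^{-1}(\alpha)=X_{j:n}$. Each exchange moves an order statistic by at most one rank. So $\hat m_n^+\le X_{j+1:n}$ and $\hat m_n^{--}\ge X_{j-2:n}$, where $X_{l:n}:=-\infty$ for $l<1$ and $X_{l:n}:=\infty$ for $l>n$.

Let $x>0$, and let $Z$ be binomial with parameters $n$ and $F(m+x)$. Then $\PP(X_{l:n}>m+x)=\PP(Z\le l-1)$, and (\ref{i1}) gives
\begin{equation}\label{quant}
2\,\PP(Z\le j-3)\le\PP\big(\sup_{k\ge n}F_k^{-1}(\alpha)>m+x\big)\le2\,\PP(Z\le j).
\end{equation}
The probability at the single sample size $n$ is $\PP(Z\le j-1)$.

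For comparison, Theorem 1 of \cite{Ferger} bounds the middle term by $e^{-2nd^2}$ with $d=F(m+x)-\alpha$. If $\sqrt n\,d\to\lambda$, this tends to $e^{-2\lambda^2}$. Both sides of (\ref{quant}) tend to the exact limit $2\{1-\Phi(\lambda/\sqrt{\alpha(1-\alpha)})\}$, where $\Phi$ is the standard normal distribution function.

\begin{remark}[\textbf{Optimality}]\label{opt}
Since the two sides of (\ref{quant}) have the same positive limit, the factor $2$ can be improved on neither side of (\ref{i1}).

The exchanges cannot be omitted either. Fix $n$, let $Q$ be uniform on $[0,1]$ and let $x\downarrow0$. A centred non-degenerate random walk is positive infinitely often, so the middle term of (\ref{quant}) tends to $1$. The probability $\PP(\hat m_n-m>x)$ tends to $1-\alpha^n$ if $\alpha>1-1/n$, and to $(1-\alpha)^n$ if $\alpha<1/n$. Now let $\alpha\uparrow1$ or $\alpha\downarrow0$. Without exchanges the upper bound fails with every finite constant, and the lower bound fails with every constant larger than $1$.

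So the number of exchanges in the upper bound is minimal. We do not know whether one exchange suffices in the lower bound.
\end{remark}

\section{Conclusions and examples}

We begin with moments and quick convergence. Let
$$L_\epsilon:=\sup\{k:|\hat m_k-m|>\epsilon\},\qquad \sup\emptyset:=0 .$$
Recall that $\hat m_n\to m$ \emph{$r$-quickly} if $\EE[L_\epsilon^r]<\infty$ for all $\epsilon>0$. Moreover, $R_n\to0$ \emph{$r$-completely} if $\sum_nn^{r-1}\PP(R_n>\epsilon)<\infty$ for all $\epsilon>0$.

\begin{corollary}
For all $r>0$, $\epsilon>0$ and $n\in\N$,
$$
\EE\big[\sup_{k\ge n}|\hat m_k-m|^r\big]\le2\,\EE[R_n^r],\qquad
\EE[L_\epsilon^r]\le2\sum_{l\ge1}\big(l^r-(l-1)^r\big)\,\PP(R_l>\epsilon).
$$
In particular, $r$-complete convergence of $R_n$ implies $r$-quick convergence of $\hat m_n$.
\end{corollary}

\begin{proof}
Integrate (\ref{i3}) against $rx^{r-1}dx$ for the first inequality. For the second, note that $\{L_\epsilon\ge l\}=\{\sup_{k\ge l}|\hat m_k-m|>\epsilon\}$.
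\end{proof}

Under the boundedness assumption of \cite{Ferger}, an exchange amounts to a bounded shift of a sum. This determines the ratio in our question.

\begin{corollary}\label{bounded}
Let $x>0$ and $\xi_i:=-D^+h(X_i,m+x)$. Assume that $\xi_1$ lies a.s.\ in an interval of length $w$, that $\mu:=D^+M(m+x)>0$ and that $\sigma^2:=\operatorname{Var}\xi_1>0$. Then
\begin{equation}\label{shift}
2\,\PP(S_n>2w)\le\PP\big(\sup_{k\ge n}(\hat m_k-m)>x\big)\le2\,\PP(S_n>-w).
\end{equation}
If moreover $\kappa:=w/(\sigma\sqrt n)+w\mu/\sigma^2\le1/40$, then with an absolute constant $C$
\begin{equation}\label{ratio}
\left|\frac{\PP(\sup_{k\ge n}(\hat m_k-m)>x)}{\PP(\hat m_n-m>x)}-2\right|\le C\kappa .
\end{equation}
\end{corollary}

\begin{proof}
One exchange alters $S_I$ by at most $w$. So (\ref{shift}) follows from (\ref{basic}), Theorem \ref{qc} and Proposition \ref{low}. By (\ref{shift}), the left-hand side of (\ref{ratio}) is at most $2\PP(-w<S_n\le2w)/\PP(S_n>0)$. We estimate this quotient by Cram\'er's change of measure.

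The cumulant generating function $\Lambda$ of $\xi_1$ satisfies $|\Lambda'''|\le w\Lambda''$. Hence $\Lambda''\ge\sigma^2/2$ on $[0,2\mu/\sigma^2]$. Since $\Lambda'(0)=-\mu$, there is a $\theta\in(0,2\mu/\sigma^2]$ with $\Lambda'(\theta)=0$. Put $\rho:=e^{n\Lambda(\theta)}$. Under the measure $\rho^{-1}e^{\theta S_n}d\PP$ the sum $S_n$ is centred with standard deviation $\tau\ge\sigma\sqrt{n/2}$. By the Berry--Esseen theorem its distribution function differs from $\Phi(\cdot/\tau)$ by at most $w/\tau$.

Let $v:=\min\{\tau,1/\theta\}$, so that $w/v\le2\kappa\le1/20$. Using $e^{\theta w}\le2$ and $\Phi'\ge1/5$ on $[0,1]$ we get
$$
\PP(-w<S_n\le2w)\le\frac{8\rho w}{\tau},\qquad
\PP(0<S_n\le v)\ge\frac{\rho}{e}\cdot\frac{v/5-2w}{\tau}\ge\frac{\rho v}{10e\tau}.
$$
This proves (\ref{ratio}) with $C=320e$.
\end{proof}

Thus, as long as $w$ stays bounded and $\sigma$ stays away from zero, the ratio tends to $2$ whenever $n\to\infty$ and $\mu\to0$. No relation between the two speeds is needed.

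\begin{example}[\textbf{Means}]
Let $h(z,t)=(t-z)^2/2$, $A\le X_i\le B$ and $m=\EE[X_1]$. Then for all $x>0$
\begin{align*}
2\,\PP\Big(\bar X_n-m>x+\frac{2(B-A)}n\Big)&\le\PP\big(\sup_{k\ge n}(\bar X_k-m)>x\big)\\
&\le2\,\PP\Big(\bar X_n-m>x-\frac{B-A}n\Big).
\end{align*}
So every upper or lower tail bound for $\bar X_n$ has a supremal version, however it was proved. The upper bounds need boundedness on one side only. If merely $X_i\ge0$, then without any moment assumption
$$
\PP\big(\inf_{k\ge n}\bar X_k<t\big)\le2\,\PP\Big(\bar X_n-\frac1n\max_{i\le n}X_i<t\Big)\qquad\forall\;t\in\R .
$$
\end{example}

\begin{example}[\textbf{Empirical processes}]
Let $\mathcal F$ be a countable class of measurable functions $\mathcal X\to[0,1]$, and put $\|P-Q\|_{\mathcal F}:=\sup_{f\in\mathcal F}|\int f\,d(P-Q)|$. This functional is convex in $P$, and one exchange alters it by at most $1/n$. Theorem \ref{qc} gives
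$$
\PP\big(\sup_{k\ge n}\|Q_k-Q\|_{\mathcal F}>x\big)\le2\,\PP\Big(\|Q_n-Q\|_{\mathcal F}>x-\frac1n\Big),
$$
whatever the size of $\mathcal F$. For the Kolmogorov--Smirnov distance one may insert the exact finite-sample distribution on the right-hand side. The same argument applies to means of bounded random vectors in any separable Banach space.
\end{example}

Although Theorem \ref{qc} is free of dimension, Theorem \ref{main} is special to real parameters.

\begin{example}[\textbf{Two parameters}]
Let $T\subset\R^2$ be the triangle with vertices $(0,1)$, $(0,-1)$ and $(3,0)$. For given $n$ let $X_i\in\{-1,1\}$ have mean $n^{-1/2}$. Choose an irrational $\eta\in(0,1/n)$ and put
$$
h(z,t):=2\operatorname{dist}(t,T)-\eta t_1/3-zt_2,\qquad t\in\R^2 .
$$
This loss is convex and Lipschitz. The gradient of its linear part has norm less than $2$, so all minimizers lie in $T$. Comparing the three vertices we find $m=(0,1)$. Likewise $\hat m_I=(3,0)$ if the mean $\bar X_I$ satisfies $|\bar X_I|<\eta$, and $\hat m_I=(0,\pm1)$ otherwise. Hence $|\hat m_I-m|>2$ if and only if $|\bar X_I|<\eta$.

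If this happens for some $I\in\cN_j$, then $|X_1+\cdots+X_n|\le2j$. For fixed $j$ that event has probability $O(n^{-1/2})$. On the other hand, if the walk is non-positive at time $n$, it a.s.\ visits $0$ at some time $k\ge n$. So
$$
\PP\big(\sup_{k\ge n}|\hat m_k-m|>2\big)\ge\PP(\bar X_n\le0)\to\Phi(-1).
$$
In the plane, therefore, (\ref{i3}) fails for every constant and every fixed number of exchanges.

What does carry over to $\R^d$ is the bound for the radius
$$\Psi(P):=\sup\Big\{|t-m|:\int \big(h(z,t)-h(z,m)\big)\,P(dz)\le0\Big\},$$
which dominates the estimation error. Its sublevel sets are intersections of half-spaces, so Theorem \ref{qc} applies.
\end{example}

\section{Reflection under moment-conditions}

If the score is unbounded, one exchange may move the estimator arbitrarily far, and Theorem \ref{main} can be trivial. Its proof, however, uses observations only up to one step beyond the last exit. This leads to a version that stays informative.

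\begin{proposition}\label{unb}
Let $\xi_1,\xi_2,\ldots$ be i.i.d.\ with negative mean. Put $L:=\sup\{k:S_k>0\}$ and $Y:=\max_{i\le L+1}|\xi_i|$. Then for all $n\in\N$
$$
2\,\PP(S_n>3Y)\le\PP(L\ge n)\le2\,\PP(S_n>-2Y).
$$
\end{proposition}

\begin{proof}
The time $L$ is a.s.\ finite. Let $k\ge n$ and $B_k:=\{L=k\}$. Apply Theorem \ref{comb} to $y_i=\xi_i-S_k/k$. By (A), on a part of $B_k$ with probability at least $\frac12\PP(B_k)$ some $J\in\cN_1$, $J\subseteq[k]$, has $S_J>0$. There $S_n>-2Y$, and summing over $k$ gives the upper bound.

On $B_k$ we also have $S_k\le-\xi_{k+1}\le Y$. So wherever (\ref{small}) holds, $S_n\le S_J+2Y\le3Y$. Thus $\PP(B_k\cap\{S_n>3Y\})\le\frac12\PP(B_k)$. Since $S_n>3Y$ implies $L\ge n$, summation gives the lower bound.
\end{proof}

Ferger \cite[Remark 3]{Ferger} conjectures that the normalized suprema converge in distribution. Proposition \ref{unb} identifies the limit for the one-sided supremum. One could also reach it by an invariance principle, as Hjort and Fenstad \cite{HF} do in the regular case.

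\begin{corollary}
Assume that $D^+M(m)=0$, that $\EE[D^+h(X_1,t)^2]<\infty$ for all $t$ in some interval $[m,m+x_0]$ with $x_0>0$, and that $\sigma^2:=\EE[D^+h(X_1,m)^2]>0$. Let $x>0$ and $a_n\to\infty$ be such that $\sqrt n\,D^+M(m+x/a_n)\to\delta(x)\in[0,\infty]$. Then
$$
\lim_{n\to\infty}\PP\big(a_n\sup_{k\ge n}(\hat m_k-m)>x\big)=2\{1-\Phi(\delta(x)/\sigma)\}.
$$
\end{corollary}

\begin{proof}
For each $n$ put $\xi_i:=-D^+h(X_i,m+x/a_n)$ and $\mu_n:=-\EE[\xi_1]\ge0$. By (\ref{basic}) the probability in question is $\PP(L\ge n)$. For large $n$, monotonicity of the score gives
$$|\xi_i|\le V_i:=|D^+h(X_i,m)|+|D^+h(X_i,m+x_0)|\in L^2 .$$
By right-continuity and dominated convergence, $\xi_1\to-D^+h(X_1,m)$ in $L^2$. If $\mu_n>0$, Doob's inequality for the reverse martingale $S_k/k+\mu_n$ gives
\begin{equation}\label{doob}
\PP(L\ge Kn)\le\frac{\operatorname{Var}\xi_1}{Kn\mu_n^2}\qquad\forall\;K\in\N .
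\end{equation}
With $K=1$ this settles the case $\delta(x)=\infty$.

Let $0<\delta(x)<\infty$. By the central limit theorem and the $L^2$-convergence, $S_n/\sqrt n$ tends in distribution to $N(-\delta(x),\sigma^2)$. By (\ref{doob}) the variables $L/n$ are tight. Since $V_1\in L^2$, we have $n^{-1/2}\max_{i\le Kn}V_i\to0$ in probability for every $K$. Hence $Y/\sqrt n\to0$ in probability, and both bounds in Proposition \ref{unb} tend to the asserted limit.

Finally, let $\delta(x)=0$. Replacing $\xi_i$ by $\xi_i-\epsilon/\sqrt n$ can only decrease $\PP(L\ge n)$. The preceding argument then shows that the lower limit is at least $2\{1-\Phi(\epsilon/\sigma)\}$. Let $\epsilon\downarrow0$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{FC} Fan, L., Chen, Y.: A proof of the Manickam--Mikl\'os--Singhi conjecture. arXiv:2611.41040 (2026)
\bibitem{Ferger} Ferger, D.: Supremal inequalities for convex M-estimators with applications to complete and quick convergence. arXiv:2311.17623 (2023)
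\bibitem{Fill} Fill, J.A.: Convergence rates related to the strong law of large numbers. Ann. Probab. 11, 123--142 (1983)
\bibitem{Haberman} Haberman, S.J.: Concavity and estimation. Ann. Statist. 17, 1631--1661 (1989)
\bibitem{HF} Hjort, N.L., Fenstad, G.: On the last time and the number of times an estimator is more than $\varepsilon$ from its target value. Ann. Statist. 20, 469--489 (1992)
\bibitem{Howard} Howard, S.R., Ramdas, A., McAuliffe, J., Sekhon, J.: Time-uniform Chernoff bounds via nonnegative supermartingales. Probab. Surv. 17, 257--317 (2020)
\bibitem{JS} Jogdeo, K., Samuels, S.M.: Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation. Ann. Math. Statist. 39, 1191--1195 (1968)
\bibitem{Loeve} Lo\`eve, M.: Probability Theory I, II, 4th edn. Springer, New York (1977, 1978)
\bibitem{MR} Manole, T., Ramdas, A.: Martingale methods for sequential estimation of convex functionals and divergences. IEEE Trans. Inform. Theory 69 (2023). arXiv:2103.09267
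\bibitem{MS} Montgomery-Smith, S.J.: Comparison of sums of independent identically distributed random vectors. Probab. Math. Statist. 14, 281--285 (1993)
\bibitem{Niemiro} Niemiro, W.: Asymptotics for M-estimators defined by convex minimization. Ann. Statist. 20, 1514--1533 (1992)
\bibitem{RSW} Robbins, H., Siegmund, D., Wendel, J.: The limiting distribution of the last time $s_n\ge n\varepsilon$. Proc. Natl. Acad. Sci. USA 61, 1228--1230 (1968)
\bibitem{Rosen} Ros\'en, B.: Asymptotic theory for order sampling. J. Statist. Plann. Inference 62, 135--158 (1997)
\bibitem{Russo} Russo, L.: On the critical percolation probabilities. Z. Wahrsch. Verw. Gebiete 56, 229--237 (1981)
\bibitem{Siegel} Siegel, A.: Median bounds and their application. J. Algorithms 38, 184--236 (2001)
\bibitem{Siegmund} Siegmund, D.: Large deviation probabilities in the strong law of large numbers. Z. Wahrsch. Verw. Gebiete 31, 105--113 (1975)
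\end{thebibliography}

\end{document}
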